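# A Square-Root Law for Sample-Adaptive Zeroth-Order Training with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-Adaptive Zeroth-Order Optimization (SAZO) tracks the minimum-variance sampling oracle, which queries examples in proportion to their gradient norms. We determine how far this benchmark is from the best possible algorithm for linear models with $N$ independent Gaussian feature vectors and fixed targets. Our main result is a square-root law: after $Q$ adaptive queries, in any dimension, the normalized predictions are within Huber transport cost $O(\sqrt Q)$ of independent Gaussian noise. For squared and logistic losses with total initial curvature $\Lambda$, we deduce the optimal loss over all algorithms, up to a factor $1+o(1)$ in the budget, when $N\ll Q\ll\Lambda^2$ and the dimension is at least $Q$. A water-filling allocation attains this optimum. The sampling oracle can be far from it. For squared loss in dimension at least $144N^2$, with $k$ unit residuals, all others zero, and $1\ll k\ll N$, halving the expected loss takes $\Theta(N^2)$ queries with uniform sampling, $\Theta(N^2/\log(N/k))$ with the oracle, and $(1+o(1))Nk$ with the best algorithm.

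## 1 Introduction

Zeroth-order (ZO) methods such as MeZO fine-tune a model from loss values alone (Malladi et al., 2023). Wan et al. (2026) accelerate them by choosing which examples to evaluate. Their method, SAZO, learns to sample in proportion to gradient norms and reweights each update to keep it unbiased. Its convergence bound asymptotically matches the leading term of an oracle that knows those norms.

That oracle is optimal only for the variance of a single unbiased update. Moreover, as Wan et al. point out, their comparison with uniform sampling is made along one common trajectory. Two questions remain:

> **A.** *What is the smallest loss that any algorithm can reach with $Q$ per-example queries?*
>
> **B.** *How much of the possible speedup does the minimum-variance oracle deliver?*

We study both in a linearized model of fine-tuning, with independent Gaussian features and targets that do not depend on them. In this model, a parameter change made for one example acts as noise on the others. The limits of sample adaptation depend on whether this interference can be cancelled cheaply.

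Ruling out cheap cancellation involves two difficulties. **First, the dimension is unrestricted.** With more parameters than examples, every prediction vector is attainable, so any obstruction must come from the queries. **Second, each example is queried along its own adaptive directions.** These can span $Q\gg N$ dimensions, too many for a covering argument. We handle both by perturbing the output randomly. The perturbation changes the queried predictions little, yet leaves only $O(\sqrt Q)$ nats of information about the transcript.

Our contributions, all in this model, are as follows.

- We prove a transport inequality for every adaptive algorithm, with optimal order $\sqrt Q$ and no dependence on $N$ or the dimension (Theorem 1).
- For a class of convex losses and budgets $N\ll Q\ll\Lambda^2$, we find the optimal loss with its sharp query constant. The lower bound holds in every dimension, and water-filling attains it in dimension at least $Q$ (Theorem 2).
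- For squared loss in dimension at least $144N^2$, an initial variance reduction by a factor $h$ lets the oracle halve the expected loss only $\Theta(\log 2h)$ times faster than uniform sampling. No unbiased sampler with Gaussian directions and preset step and batch sizes improves this order (Theorem 3).

## 2 Related work

**Sample-adaptive optimization.** Adaptive importance sampling reduces the variance of unbiased updates (Katharopoulos and Fleuret, 2018; El Hanchi and Stephens, 2020), and SAZO brings it to ZO training. Concentrating on hard examples without reweighting is also an established idea, as in greedy Kaczmarz rules (Nutini et al., 2016) and ordered SGD (Kawaguchi and Lu, 2020). Werfel et al. (2005) compute learning curves for particular perturbation rules in linear networks. Our optimality statement ranges over all algorithms.

**Query lower bounds.** Minimax ZO lower bounds are known for convex problems (Duchi et al., 2015) and for nonconvex stationarity (Zhang et al., 2026; Xia and Yuan, 2026). They concern worst-case function classes and scale with the dimension. Ours is dimension-free and sharp for each profile of initial errors.

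Closest to our setting, Rabin (1972) proves a quadratic lower bound for solving linear systems exactly by scalar products. Dereziński et al. (2026) show that approximately solving a square system without its transpose needs linearly many matrix–vector products. Such a product applies one direction to every row. We allow arbitrarily many unknowns and charge for each row separately, which is the freedom that sample adaptation exploits.

**Gaussian projections.** Typical projections of high-dimensional data look Gaussian (Diaconis and Freedman, 1984). For Gaussian data, all projections do when $d\ll N$, whereas arbitrary shapes occur when $d\gg N$ (Bickel et al., 2018). Montanari and Zhou (2022) give Wasserstein bounds when $d$ is proportional to $N$. Theorem 1 replaces the restriction on dimension by one on queries. Its proof combines the Gaussian perturbation idea of PAC-Bayesian analysis (Audibert and Catoni, 2011; Oliveira, 2016), a discrete analogue of Knight's (1971) time change, and Talagrand's (1996) inequality.

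## 3 Limits of sample-adaptive zeroth-order optimization

Let the rows $a_1,\dots,a_N$ of $A$ be independent $\mathcal N(0,I_d)$ vectors. For deterministic scalar losses $\ell_i$, define

$$
f_i(x)=\ell_i(\langle a_i,x\rangle),\qquad \mathcal L(x)=\sum_{i=1}^N f_i(x).
$$

The initial model is $x=0$, and the objective of Wan et al. is $F=\mathcal L/N$. A query $(i,y)$ returns $f_i(y)$ exactly. A $Q$-query algorithm knows the losses, may randomize, makes at most $Q$ adaptive queries, and returns any point. Its memory and computation are unrestricted.

Our lower bounds hold even if a query returns $\langle a_i,y\rangle$. Throughout, $c$ and $C$ denote positive universal constants, and unmarked norms are Euclidean or operator norms.

### 3.1 The square-root law

Write the output as $x=\tau\bar x$, with $\tau\ge0$ and $\|\bar x\|=1$. Let $\psi(t)=\min\{t^2,|t|\}$, which is the Huber cost up to constant factors.

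**Theorem 1 (Square-root law).** *For all $N,d,Q\ge1$ and every $Q$-query algorithm, there is a vector $Z\sim\mathcal N(0,I_N)$, on an extension of the probability space, such that*

$$
\mathbb E\sum_{i=1}^N\psi\big(\langle a_i,\bar x\rangle-Z_i\big)\le 86\sqrt Q. \tag{1}
$$

In particular, on average only $O(\sqrt Q)$ normalized predictions differ from noise by more than one standard deviation.

The order is optimal. If $d\ge Q$, read $Q$ coordinates of $a_1$ and return that part of $a_1$. Then $\langle a_1,\bar x\rangle$ has mean at least $\sqrt Q-1$. Since $\psi(t)\ge t-1/4$, every coupling costs at least $\sqrt Q-2$.

### 3.2 Optimal query allocation

**Assumption 1.** Each $\ell_i$ is $C^3$ and bounded below. For a common $\nu\ge0$,

$$
0\le\ell_i''\le1,\qquad |\ell_i'''|\le\nu\ell_i'',\qquad \nu|\ell_i'(0)|\le1 .
$$

The total initial curvature $\Lambda=\sum_i\ell_i''(0)$ is positive.

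The middle condition is the generalized self-concordance of Bach (2010). The squared loss $\frac12(u-b_i)^2$ satisfies the assumption with $\nu=0$ and $\Lambda=N$. The logistic loss $\log(1+e^{-b_i-u})$ satisfies it with $\nu=1$. In both cases the $b_i$ are arbitrary.

For $q>0$, define

$$
\mathcal R(q)=\min_{\delta\in\mathbb R^N}\Big\{\sum_i\ell_i(\delta_i)+\frac{\Lambda}{2q}\|\delta\|_1^2\Big\}. \tag{2}
$$

Here $\delta_i$ is the intended change in prediction $i$, and the penalty is the loss caused by interference. Algorithm 1 allocates queries in proportion to $|\delta_i|$.

> **Algorithm 1: Water-filling ZO training**
>
> **Input:** budget $Q$ with $2N<Q\le d$, slack $\rho\in(0,1)$, radius $\mu>0$.
>
> 1. Evaluate $f_i(0)$ for all $i$.
> 2. Let $\delta$ minimize (2) with $q=(1-\rho)Q$. If $\delta=0$, return $0$.
> 3. Set $m_i=\lceil (Q-2N)|\delta_i|/\|\delta\|_1\rceil$, and choose disjoint coordinate sets $E_i$ of sizes $m_i$.
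> 4. For every $i$ and $j\in E_i$, set $\displaystyle x_j=\frac{\delta_i}{m_i}\cdot\frac{f_i(\mu e_j)-f_i(0)}{\mu\,\ell_i'(0)}$.
> 5. Set all other coordinates to zero and return $x$.

The algorithm makes at most $Q$ queries. For the two losses above, Step 1 also removes the need to know $b$. It reveals $b_i$ for the logistic loss. For the squared loss it reveals $|b_i|$, and the sign can be absorbed into $a_i$.

**Theorem 2 (Optimal loss).** *For each $\rho\in(0,1)$ there is $\varepsilon>0$, depending only on $\rho$, with the following property. Suppose Assumption 1 holds and $N/\varepsilon\le Q\le\varepsilon\Lambda^2$.*

*(a) In every dimension, every $Q$-query algorithm satisfies, with probability at least $1-\rho$,*

$$\mathcal L(x)\ge\mathcal R\big((1+\rho)Q\big).$$

*(b) If $d\ge Q$ and $\mu$ is sufficiently small, Algorithm 1 satisfies, with probability at least $1-\rho$,*

$$\mathcal L(x)\le\mathcal R\big((1-\rho)Q\big).$$

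*If $\nu=0$, this bound also holds in expectation.*

*(c) In every dimension, an algorithm that queries each example at most $Q/N$ times satisfies, with probability at least $1-\rho$,*

$$\mathcal L(x)\ge\mathcal L(0)-(1+\rho)\frac{Q}{2N\Lambda}\sum_i\ell_i'(0)^2 .$$

A minimizer of (2) lowers every slope above the level $\theta=\Lambda\|\delta\|_1/q$ to that level. Examples with $|\ell_i'(0)|<\theta$ receive no queries after Step 1. For squared loss, the allocation is proportional to $(|b_i|-\theta)_+$.

Parts (a) and (c) also hold for features with any known covariance $\Sigma$, by the substitution $x\mapsto\Sigma^{1/2}x$. Thus parameter-space preconditioning cannot evade them.

### 3.3 Convergence of unbiased sampling

We now take the squared loss with $b\ne0$ and set

$$
K=\frac{AA^\top}{d},\qquad \mathcal E=\Big\{\|K-I\|\le\frac1{2\sqrt N}\Big\},\qquad h=\frac{N\|b\|^2}{\|b\|_1^2}\in[1,N].
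$$

If $d\ge144N^2$, then $\mathbb P(\mathcal E)\ge1-2e^{-N/2}$ (Appendix B). On $\mathcal E$, the oracle's initial second moment is smaller than that of uniform sampling by the factor $(1+O(N^{-1/2}))h$.

Fix $A$ and $b$. An *unbiased sampler* starts from $x_1=0$ and runs

$$
x_{t+1}=x_t-\frac{\eta_t}{N}\Big(\sum_i w_{i,t}s_{i,t}\Big)z_t,\qquad s_{i,t}=\frac{f_i(x_t+\mu_tz_t)-f_i(x_t-\mu_tz_t)}{2\mu_t},
$$

subject to three conditions:

- The direction $z_t\sim\mathcal N(0,I_d)$ is independent of the past and of $w_t$ jointly.
- Given the past, $w_{i,t}$ has mean one whenever $\nabla f_i(x_t)\ne0$, and the expected number of nonzero weights is at most $B_t$.
- The numbers $\eta_t\ge0$ and $B_t\in[1,N]$ are fixed before the run.

We charge $Q=2\sum_{t\le T}B_t$ queries. The sampler may know $A$ and $b$. This class contains the exact oracle, Algorithm 1 of Wan et al., and its with-replacement minibatch version. It does not model the fixed-order burn-in used in their experiments.

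**Theorem 3 (Logarithmic speedup).** *Let $N\ge C$, fix $A\in\mathcal E$, and put $\alpha=Q/N^2$. Every unbiased sampler satisfies*

$$
\mathbb E\,\mathcal L(x_{T+1})\ge\mathcal L(0)\exp\Big(-C\alpha-C\sqrt{\alpha\log 2h}\Big). \tag{3}
$$

*With batch size one and the best constant step size, halving the expected loss takes $\Theta(N^2/\log2h)$ queries for the minimum-variance oracle and $\Theta(N^2)$ for uniform sampling.*

The gain is logarithmic because each update spreads noise over all the residuals. An unbiased sampler must then account for those new residuals, which creates more noise. This growth is exponential and uses up the initial heterogeneity.

## 4 Examples

### 4.1 Correcting a few regression errors

Let $b$ have $k$ entries equal to $\pm1$ and all others zero. By symmetry and convexity, (2) gives

$$
\mathcal R(q)=\frac{\mathcal L(0)}{1+q/(Nk)}. \tag{4}
$$

For $k=N$, Theorem 2(a) shows that halving the loss takes $\Omega(N^2)$ queries, however many parameters are available. For small $k$, the methods separate.

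**Corollary 1.** *Let $k\to\infty$, $k/N\to0$ and $d\ge144N^2$. The budgets needed to achieve $\mathbb E[\mathcal L(x)\mid\mathcal E]\le\mathcal L(0)/2$ are as follows.*

| Method | Queries |
|---|---|
| Any algorithm using at most $Q/N$ queries per example | $\Omega(N^2)$ |
| Uniform sampling (MeZO, batch size one) | $\Theta(N^2)$ |
| Minimum-variance oracle, or the best unbiased sampler | $\Theta(N^2/\log(N/k))$ |
| Best algorithm, attained by Algorithm 1 | $(1+o(1))Nk$ |

For $k=\lceil\log N\rceil$, Algorithm 1 improves on the oracle by a factor of order $N/\log^2N$. The same table holds for the squared gradient norm, since on $\mathcal E$

$$\|\nabla F\|^2=(1+O(N^{-1/2}))\,2d\mathcal L/N^2.$$

These quadratics satisfy the smoothness assumptions of Wan et al. The separation is consistent with their theorems, which compare bounds along a common trajectory.

### 4.2 Correcting a few classification errors

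Theorem 1 also applies to discontinuous criteria. Call example $i$ *correct* if $b_i+\langle a_i,x\rangle>0$. Suppose that $k$ examples have initial margin $b_i=-1$ and the rest have margin $+1$.

**Corollary 2.** *Let $C\le k\le N/2$. In every dimension, leaving at most $k/4$ errors with probability at least $1/2$ requires $\Omega(k^2\log(N/k))$ queries. Given the initial margins, $O(k^2\log(N/k))$ logistic-loss queries suffice when $d\ge Ck^2\log(N/k)$.*

## 5 Conclusion

For linear models with independent Gaussian features and fixed targets, $Q$ forward queries can move the normalized predictions only a Huber cost $O(\sqrt Q)$ away from noise. Under Assumption 1, with $N\ll Q\ll\Lambda^2$ and $d\ge Q$, this makes water-filling asymptotically optimal among all algorithms. On sparse least-squares instances, it improves on the minimum-variance oracle by a factor nearly linear in $N$. We do not treat features correlated across examples or nonlinear networks, and the exact optimal loss at $Q=\Theta(\Lambda^2)$ remains open.

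## AI use statement

This manuscript, including its proofs, was produced by an AI system. It reports no experiments.

## A Proofs of the main results

We use two standard inequalities.

- **Talagrand's inequality.** A random vector $G\in\mathbb R^N$ can be coupled with $Z\sim\mathcal N(0,I_N)$ so that $\mathbb E\|G-Z\|^2\le2\,\mathrm{KL}(\mathrm{Law}(G)\,\|\,\mathcal N(0,I_N))$.
- **The Donsker–Varadhan inequality.** For $\mathbb P$-integrable $W$, we have $\mathbb E_{\mathbb P}W\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_{\mathbb P_0}e^W$.

### A.1 Gaussian structure of the transcript

Assume that queries return inner products, and pad the run to exactly $Q$ queries. Let $I_t$ be the example queried at time $t$. Project the query vector orthogonally to all earlier queries of that example, and normalize it to obtain $v_t$. The new information is $\xi_t=\langle a_{I_t},v_t\rangle$. If the projection vanishes, set $v_t=0$ and let $\xi_t$ be an independent standard Gaussian.

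Let $\mathcal F_t$ be generated by the algorithm's random seed and $\xi_1,\dots,\xi_t$. Then $(I_t,v_t)$ is $\mathcal F_{t-1}$-measurable. Put

$$
P_i=\sum_{t:I_t=i}v_tv_t^\top,\qquad \hat a_i=\sum_{t:I_t=i}\xi_tv_t,\qquad n_i=\operatorname{rank}P_i .
$$

Orthogonal components of a standard Gaussian are independent. Induction on $t$ therefore shows that $\xi_t$ is standard Gaussian given $\mathcal F_{t-1}$. It also shows that, given $\mathcal F_Q$, the rows are independent with laws $\mathcal N(\hat a_i,I-P_i)$.

Define $\omega_i(y)=\sqrt{(1-\|P_iy\|^2)_+}$ and $U=A\bar x$. Since $\bar x$ is $\mathcal F_Q$-measurable,

$$
U_i=\langle\hat a_i,\bar x\rangle+\omega_i(\bar x)\zeta_i, \tag{5}
$$

where $\zeta\sim\mathcal N(0,I_N)$ is independent of $\mathcal F_Q$. When $\omega_i(\bar x)=0$, we take $\zeta_i$ to be an auxiliary Gaussian.

### A.2 Proof of Theorem 1

**Step 1: an exactly Gaussian vector for each fixed point.** Fix $y\in\mathbb R^d$ and let $c_t=\langle v_t,y\rangle$. We truncate these coefficients once an example has accumulated variance one. With $V_{i,t}=\sum_{s\le t:I_s=i}c_s^2$, let $c_t'$ have the sign of $c_t$ and satisfy

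$$
(c_t')^2=\min\{V_{I_t,t},1\}-\min\{V_{I_t,t-1},1\}.
$$

Put $c_t''=c_t-c_t'$. Both sequences are bounded and predictable, and $(c_t'')^2\le c_t^2-(c_t')^2$. Hence

$$
\sum_{t:I_t=i}(c_t')^2+\omega_i(y)^2=1,\qquad \sum_{t:I_t=i}(c_t'')^2\le(\|P_iy\|^2-1)_+ . \tag{6}
$$

Define

$$
G_i(y)=\sum_{t:I_t=i}c_t'\xi_t+\omega_i(y)\zeta_i,\qquad O_i(y)=\sum_{t:I_t=i}c_t''\xi_t .
$$

For any bounded predictable sequence $p_t$, successive conditioning gives $\mathbb E\exp\sum_t(p_t\xi_t-p_t^2/2)=1$.

First take $p_t=u_{I_t}c_t'$ for $u\in\mathbb R^N$. Integrating out $\zeta$ and using (6) gives $\mathbb Ee^{\langle u,G(y)\rangle}=e^{\|u\|^2/2}$. Next take $p_t=u_{I_t}c_t''$ and average over $u\in\{\pm1\}^N$. The two choices yield

$$
G(y)\sim\mathcal N(0,I_N),\qquad \mathbb E\exp\sum_i\Big[\log\cosh O_i(y)-\tfrac12(\|P_iy\|^2-1)_+\Big]\le1. \tag{7}
$$

**Step 2: perturbing the output.** Let $\sigma^2=1/(2\sqrt Q)$. We compare two ways of drawing $y$ after the run and $\zeta$ have been generated. Under $\mathbb P_0$, draw $y\sim\mathcal N(0,\sigma^2I)$ independently, so that (7) still holds. Under $\mathbb P$, draw

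$$
y=\bar x+\sigma g,\qquad g\sim\mathcal N\big(0,\;I-(1-\sigma^2)\bar x\bar x^\top\big).
$$

The chain rule and the formula for Gaussian relative entropy give

$$
\mathrm{KL}(\mathbb P\|\mathbb P_0)=\tfrac12\big(\sigma^{-2}+\sigma^2-1-\log\sigma^2\big)\le\sigma^{-2}.
$$

All remaining expectations are under $\mathbb P$. By data processing and Talagrand's inequality, we can extend the space by a standard Gaussian $Z$ satisfying the first bound below. Donsker–Varadhan gives the second:

$$
\begin{aligned}
\mathbb E\|G(y)-Z\|^2&\le2\sigma^{-2},\\
\mathbb E\sum_i\log\cosh O_i(y)&\le\sigma^{-2}+\tfrac12\mathbb E\sum_i(\|P_iy\|^2-1)_+ .
\end{aligned}\tag{8}
$$

**Step 3: the effect of the perturbation.** Condition on $\mathcal F_Q$, fix $i$, and write $\omega=\omega_i(\bar x)$ and $p=\|P_i\bar x\|^2=1-\omega^2$. The centered variable $\langle P_i\bar x,g\rangle$ has variance

$$p(1-p)+\sigma^2p^2\le(\omega+\sigma)^2.$$

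Thus $\eta=|\langle P_i\bar x,g\rangle|/(\omega+\sigma)$ has second moment at most one. Set

$$\alpha_i=\sigma\eta,\qquad \beta_i=2\sigma^2\eta+\sigma^2\|P_ig\|^2.$$

Expanding $\|P_iy\|^2$ gives

$$
\big|\|P_iy\|^2-p\big|\le2\omega\alpha_i+\beta_i,\qquad \mathbb E[\alpha_i^2+\beta_i\mid\mathcal F_Q]\le4\sigma^2n_i .
$$

For the second bound, the expectation is at most $\sigma^2(3+n_i)$, and it vanishes if $n_i=0$. The first bound implies

$$
(\|P_iy\|^2-1)_+\le(2\omega\alpha_i+\beta_i-\omega^2)_+\le\alpha_i^2+\beta_i .
$$

Let $D_i=|\omega_i(y)-\omega|$. Then

$$D_i\max\{\omega,D_i\}\le|\omega_i(y)^2-\omega^2|\le2\omega\alpha_i+\beta_i.$$

Whether $\omega\le D_i$ or $\omega>D_i$, it follows that $D_i^2\le2D_i\alpha_i+\beta_i$. Hence $D_i^2\le4(\alpha_i^2+\beta_i)$.

Now sum over $i$. We have $\sum_in_i\le Q$ and $\mathbb E\sum_i\|\hat a_i\|^2\le Q$, and $\zeta$ is independent of $(\mathcal F_Q,g)$. Therefore

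$$
\begin{gathered}
\mathbb E\sum_i(\|P_iy\|^2-1)_+\le4\sigma^2Q,\qquad \mathbb E\sum_iD_i^2\zeta_i^2\le16\sigma^2Q,\\
\mathbb E\sum_i\sigma^2\langle\hat a_i,g\rangle^2\le\sigma^2Q.
\end{gathered}\tag{9}
$$

**Step 4: combining the bounds.** By (5),

$$
U_i-Z_i=\big(G_i(y)-Z_i\big)+O_i(y)-\sigma\langle\hat a_i,g\rangle+\big(\omega_i(\bar x)-\omega_i(y)\big)\zeta_i .
$$

The function $\sqrt\psi$ is increasing and concave on $[0,\infty)$, hence subadditive. Thus $\psi(t_1+\dots+t_4)\le4\sum_j\psi(t_j)$. Apply $\psi(t)\le3\log\cosh t$ to the second term and $\psi(t)\le t^2$ to the others. By (8) and (9),

$$
\mathbb E\sum_i\psi(U_i-Z_i)\le4\big(5\sigma^{-2}+23\sigma^2Q\big)=86\sqrt Q. \qquad\blacksquare
$$

### A.3 A sharp bound for linear progress

**Lemma 1.** *Let $\lambda\in\mathbb R^N$ and $V>0$ be deterministic, with $\sum_i\lambda_i^2n_i\le V$ almost surely. Then*

$$\mathbb E\big(|\langle\lambda,U\rangle|-\sqrt V\big)_+\le3\|\lambda\|.$$

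*Proof.* The martingale $S_t=\sum_{s\le t}\lambda_{I_s}\xi_sv_s$ satisfies $\mathbb E\|S_Q\|^2\le V$. Also $\|S_Q\|^2=\sum_i\lambda_i^2n_i+W$, where

$$
W=\sum_t\Big[2\lambda_{I_t}\xi_t\langle S_{t-1},v_t\rangle+\lambda_{I_t}^2\|v_t\|^2(\xi_t^2-1)\Big].
$$

Since $\langle S_{t-1},v_t\rangle=\mathbb E[\langle S_Q,v_t\rangle\mid\mathcal F_{t-1}]$, Jensen's inequality gives

$$
\mathbb E\sum_t\lambda_{I_t}^2\langle S_{t-1},v_t\rangle^2\le\mathbb E\sum_i\lambda_i^2\|P_iS_Q\|^2\le\|\lambda\|^2V .
$$

The terms of $W$ are martingale differences, so $\mathbb EW^2\le(4+2)\|\lambda\|^2V$. By (5) and $\|S_Q\|\le\sqrt{V+|W|}$,

$$
|\langle\lambda,U\rangle|\le\sqrt V+\frac{|W|}{2\sqrt V}+\Big|\sum_i\lambda_i\omega_i(\bar x)\zeta_i\Big|.
$$

The last two terms have total mean at most $(\sqrt6/2+1)\|\lambda\|$. ∎

### A.4 Proof of Theorem 2

Fix $\rho$ and let $\varepsilon\to0$. All terms $o(1)$ and $o_{\mathbb P}(1)$ below are uniform over instances and algorithms. The budget condition implies $\sqrt Q\le\sqrt\varepsilon\Lambda$ and $\sqrt N\le\varepsilon\Lambda$. In particular, $Q$ and $\Lambda$ tend to infinity. Write $\kappa_i=\ell_i''(0)$.

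**Optimality conditions.** Let $\delta$ minimize (2) and put $\theta=\Lambda\|\delta\|_1/q$. The subgradient condition says that $\delta_i$ minimizes $\ell_i(u)+\theta|u|$. Call this minimum $H_i$. Then

$$
\mathcal R(q)=\sum_iH_i-\frac{q\theta^2}{2\Lambda},\qquad |\ell_i'(\delta_i)|\le\theta,\qquad \ell_i'(\delta_i)\delta_i=-\theta|\delta_i|. \tag{10}
$$

If $\theta=0$, then zero minimizes every loss and the theorem is immediate. Assume $\theta>0$. Convexity gives $|\ell_i'(0)|\ge\theta$ whenever $\delta_i\ne0$. Hence $\nu\theta\le1$, and the division in Algorithm 1 is well defined.

**Part (a).** Take $q=(1+\rho)Q$ and

$$J=\{i:|\ell_i'(0)|\le(1+\varepsilon^{1/4})\theta\}.$$

For $i\notin J$, the bound $\ell_i''\le1$ forces $|\delta_i|\ge\varepsilon^{1/4}\theta$. Thus $|J^c|\le q/(\varepsilon^{1/4}\Lambda)=o(\Lambda)$.

For $i\notin J$, put $\lambda_i=\ell_i'(\delta_i)$. The tangent at $\delta_i$ and (10) give $\ell_i(u)\ge H_i+\lambda_iu$.

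For $i\in J$, put $\lambda_i=\ell_i'(0)$. Assumption 1 implies $\ell_i''(u)\ge\kappa_ie^{-\nu|u|}$. Integrate twice, and use $e^{-t}-1+t\ge t^2/(2+t)$ for $t\ge0$ together with $\ell_i(0)\ge H_i$. This gives

$$
\ell_i(u)\ge H_i+\lambda_iu+\frac{\kappa_iu^2}{2+\nu|u|}.
$$

Choose $M=M(\rho)$ so that $\varphi(u)=\min\{u^2,M^2\}$ has standard Gaussian mean $\bar\varphi>1/(1+\rho)$. Define

$$X=|\langle\lambda,U\rangle|,\qquad Y=\sum_{i\in J}\kappa_i\varphi(U_i).$$

Sum the preceding bounds at $u=\tau U_i$. Whenever $Y>\nu MX$, we obtain, for every $\tau\ge0$,

$$
\mathcal L(x)-\sum_iH_i\ge-\tau X+\frac{Y\tau^2}{2+\nu M\tau}=\frac{(Y-\nu MX)\tau^2-2X\tau}{2+\nu M\tau}\ge-\frac{X^2}{2(Y-\nu MX)}. \tag{11}
$$

To estimate $Y$, note that $\varphi$ is $2M$-Lipschitz and that $|t|\le e+\psi(t)/e$ for every $e\in(0,1]$. Theorem 1 with $e=\varepsilon^{1/4}$ gives

$$
\mathbb E\sum_i\kappa_i|\varphi(U_i)-\varphi(Z_i)|\le174M\varepsilon^{1/4}\Lambda .
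$$

The sum $\sum_{i\in J}\kappa_i\varphi(Z_i)$ has mean $(\bar\varphi-o(1))\Lambda$ and variance at most $3\Lambda$. Hence $Y=(\bar\varphi+o_{\mathbb P}(1))\Lambda$.

To estimate $X$, apply Lemma 1 with $V=(1+\varepsilon^{1/4})^2\theta^2Q$. Since $\|\lambda\|^2\le\varepsilon V$, we get $X\le(1+o_{\mathbb P}(1))\theta\sqrt Q$. As $\nu\theta\le1$, also $\nu X=o_{\mathbb P}(\Lambda)$.

With probability $1-o(1)$, the right side of (11) is therefore at least $-(1+\rho)Q\theta^2/(2\Lambda)$. By (10), this proves (a).

**Part (c).** Repeat the argument with $J=\{1,\dots,N\}$, $\lambda_i=\ell_i'(0)$, and $\ell_i(0)$ in place of $H_i$. Lemma 1 now applies with $V=\|\lambda\|^2Q/N$. Again $\|\lambda\|^2\le\varepsilon V$, and Assumption 1 gives $\nu\sqrt V\le\sqrt Q$. With probability $1-o(1)$, (11) bounds the decrease in loss by $(1+\rho)V/(2\Lambda)$.

**Part (b).** Take $q=(1-\rho)Q$, $Q_0=Q-2N$ and $\bar\tau^2=\|\delta\|_1^2/Q_0$. We first analyze the limit $\mu\to0$, in which $x_j=\delta_ia_{ij}/m_i$ for $j\in E_i$. Since $|\delta_i|/m_i\le\|\delta\|_1/Q_0$ on the support of $\delta$,

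$$
\mathbb E\tau^2=\sum_{\delta_i\ne0}\frac{\delta_i^2}{m_i}\le\bar\tau^2,\qquad \operatorname{Var}(\tau^2)=2\sum_{\delta_i\ne0}\frac{\delta_i^4}{m_i^3}\le\frac{2\bar\tau^4}{Q_0}.
$$

Thus $\tau\le(1+o_{\mathbb P}(1))\bar\tau$. The identity $\theta=\Lambda\bar\tau\sqrt{Q_0}/q$ and the bound $|\ell_i'''|\le\nu$ give

$$
\theta\sqrt N=o(\Lambda\bar\tau),\qquad \nu\bar\tau=O(\sqrt\varepsilon),\qquad \sum_i\ell_i''(\delta_i)\le\Lambda+\nu\|\delta\|_1\le(1+\varepsilon)\Lambda. \tag{12}
$$

Write $\langle a_i,x\rangle=\delta_i+\alpha_i+\beta_i$, where $\delta_i+\alpha_i$ is the contribution of the coordinates in $E_i$. Then $\mathbb E\|\alpha\|^2\le2\bar\tau^2$. The other coordinates of $a_i$ were never queried. Hence $\beta_i=\tau_iZ_i'$, where $0\le\tau_i\le\tau$ depends only on the queried entries, and $Z'$ is a standard Gaussian vector independent of them.

Apply 1-smoothness to the increment $\alpha_i$, and then Taylor's theorem to $\beta_i$:

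$$
\ell_i(\delta_i+\alpha_i+\beta_i)\le\ell_i(\delta_i)+\tfrac12\ell_i''(\delta_i)\beta_i^2e^{\nu|\beta_i|}+\Big[\ell_i'(\delta_i)\beta_i+(\theta+|\beta_i|)|\alpha_i|+\tfrac12\alpha_i^2\Big].
$$

The $\beta_i$ are centered and uncorrelated. By Cauchy–Schwarz and (12), the sum of the brackets has expected absolute value at most

$$3(\theta+\bar\tau)\sqrt N\,\bar\tau+\bar\tau^2=o(\Lambda\bar\tau^2).$$

With probability $1-o(1)$ we have $\nu\tau\le\varepsilon^{1/4}$. On this event, the quadratic terms sum to at most

$$\frac{\tau^2}{2}\sum_i\ell_i''(\delta_i)(Z_i')^2\exp(\varepsilon^{1/4}|Z_i'|).$$

The last sum has mean at most $(1+o(1))\Lambda$ and variance $O(\Lambda)$. Consequently,

$$
\mathcal L(x)\le\sum_i\ell_i(\delta_i)+(1+o_{\mathbb P}(1))\frac{\Lambda\bar\tau^2}{2},\qquad\text{whereas}\qquad \mathcal R(q)=\sum_i\ell_i(\delta_i)+\frac{Q_0}{q}\,\frac{\Lambda\bar\tau^2}{2}.
$$

Since $Q_0/q\to1/(1-\rho)>1$, the claim holds with strict slack. If $\nu=0$, the exponential factors equal one, and taking expectations gives the same conclusion in mean.

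Finally, a positive radius changes $x_j$ by at most $\mu|\delta_i|a_{ij}^2/(2m_i\theta)$. The losses grow at most quadratically, so the output loss converges almost surely and in mean as $\mu\to0$. The strict slack covers all sufficiently small radii. ∎

## B Unbiased sampling

For $d\ge N$, all singular values of $A$ lie within $\sqrt N+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $t=\sqrt N$ and $d\ge144N^2$ gives $\|K-I\|\le6\sqrt{N/d}$. This proves the stated bound on $\mathbb P(\mathcal E)$.

### B.1 A potential that detects spreading

We need a substitute for $\|r\|_1^2$ that increases under noise of every size. Define

$$
\Phi(r)=\max_{\theta\ge0}\Big\{\theta\sum_i\sqrt{\theta^2+r_i^2}-2N\theta^2\Big\}.
$$

The inequalities $|u|\le\sqrt{\theta^2+u^2}\le\theta+|u|$ give

$$
\frac{\|r\|_1^2}{8N}\le\Phi(r)\le\frac{\|r\|_1^2}{4N}\le\frac{\|r\|^2}{4}. \tag{13}
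$$

The function $\Phi$ is convex, even and homogeneous of degree two. Hence $\sqrt\Phi$ is a norm.

**Lemma 2.** *Let $G$ be a centered Gaussian vector in which at least $3N/4$ coordinates have variance in $[1/4,3/2]$. For all $y\in\mathbb R^N$ and $s\in\mathbb R$,*

$$\mathbb E\Phi(y+sG)\ge\Phi(y)+cNs^2 .$$

*Proof.* Put $m=\|y\|_1/N$. Suppose first that $|s|\ge8m$. By symmetry,

$$\mathbb E\|y+sG\|_1\ge|s|\,\mathbb E\|G\|_1\ge N|s|/4.$$

Then (13) gives $\mathbb E\Phi(y+sG)\ge Ns^2/128$, while $\Phi(y)\le Ns^2/256$.

Now suppose $|s|<8m$, and let $\theta$ attain $\Phi(y)$. Since $m^2/8\le\Phi(y)/N\le\theta m-\theta^2$, we have $\theta\ge m/8$. The convex function $\phi(u)=\theta\sqrt{\theta^2+u^2}$ therefore satisfies

$$\phi''(u)=(1+u^2/\theta^2)^{-3/2}\ge c\qquad\text{for }|u|\le10m.$$

At least $N/4$ indices have both $|y_i|\le2m$ and variance in the stated range. For each of them,

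$$
\mathbb E\phi(y_i+sG_i)-\phi(y_i)\ge\tfrac c2s^2\,\mathbb E\big[G_i^2\mathbf 1_{|G_i|\le1}\big]\ge c's^2 .
$$

For every other index, this difference is nonnegative by Jensen's inequality. Using the same $\theta$ in the maximum defining $\Phi(y+sG)$ proves the lemma. ∎

### B.2 Proof of Theorem 3

Let $r_t=Ax_t-b$ and $\gamma_t=\eta_td/N$, and let $\mathbb E_t$ condition on the past. Suppressing $t$, put $g=Az/\sqrt d\sim\mathcal N(0,K)$ and $\hat r_i=w_ir_i$. Central differences are exact for quadratics, so

$$
r^+=r-\gamma\langle g,\hat r\rangle g,\qquad \mathbb E_t\hat r=r .
$$

Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E_t\|\hat r\|^2\ge\max\{\|r\|^2,\ \|r\|_1^2/B\}.$$

The Gaussian fourth-moment formula gives

$$
\mathbb E_t\|r^+\|^2=\|r\|^2-2\gamma r^\top Kr+\gamma^2\,\mathbb E_t\big[\operatorname{tr}(K)\,\hat r^\top K\hat r+2\|K\hat r\|^2\big]. \tag{14}
$$

We use $\frac12I\preceq K\preceq\frac32I$ throughout. The lower bounds below remain valid if second moments are infinite.

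**Growth of the potential.** Condition on the past, on $\hat r\ne0$, and on $S=\langle g,\hat r\rangle$. The conditional covariance of $g$ is $K-vv^\top$, where $v=K\hat r/\sqrt{\hat r^\top K\hat r}$ satisfies $\|v\|^2\le3/2$. All but six of its diagonal entries therefore lie in $[1/4,3/2]$.

For $N\ge24$, Lemma 2 applies with $s=-\gamma S$. When $\hat r=0$, its conclusion is trivial. Averaging and using the convexity of $\Phi$,

$$
\mathbb E_t\Phi(r^+)\ge\Phi\big((I-\gamma K)r\big)+cN\gamma^2\,\mathbb E_tS^2 .
$$

By (13), $\mathbb E_tS^2\ge\|r\|_1^2/(2B)\ge2N\Phi(r)/B$. Also,

$$\sqrt{\Phi((K-I)r)}\le\frac{\|r\|}{4\sqrt N}\le\sqrt{\Phi(r)}.$$

The triangle inequality then gives $\Phi((I-\gamma K)r)\ge(1-2\gamma)_+^2\Phi(r)$. Together with (14), this yields a universal $c_1\in(0,1/4]$ such that

$$
\begin{aligned}
\mathbb E_t\|r^+\|^2&\ge(1-4\gamma+c_1\gamma^2N)\,\|r\|^2,\\
\mathbb E_t\Phi(r^+)&\ge(1-4\gamma+c_1\gamma^2N^2/B)\,\Phi(r).
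\end{aligned}\tag{15}
$$

**Iteration.** If $\gamma\ge4/(c_1N)$, both factors in (15) are at least one, because $B\le N$. Call the other steps *small*. For $N\ge32/c_1$, a small step has $\gamma\le1/8$ and $\gamma^2N^2/B\le16/c_1^2$. Its two factors are therefore at least $e^{-8\gamma}$ and $\exp(-8\gamma+c_2\gamma^2N^2/B)$, for a universal $c_2>0$.

Let $\Gamma$ be the sum of $\gamma_t$ over the small steps. By Cauchy–Schwarz, the sum of $\gamma_t^2/B_t$ over these steps is at least $\Gamma^2/Q$. Iterating (15) and using (13),

$$
\frac{\mathbb E\|r_{T+1}\|^2}{\|b\|^2}\ge\max\Big\{e^{-8\Gamma},\ \frac1{2h}e^{-8\Gamma+c_2\Gamma^2/\alpha}\Big\}.
$$

If the second expression is at least one, (3) holds. Otherwise $\Gamma\le8\alpha/c_2+\sqrt{\alpha\log(2h)/c_2}$, and the first expression gives (3). In particular, halving requires $\alpha\ge c/\log2h$.

**The oracle attains this order.** The oracle samples with $p_i\propto|r_i|\|a_i\|$. Row norms differ by a factor of at most $\sqrt3$, so $\mathbb E_t\|\hat r\|^2\le\sqrt3\|r\|_1^2$. For $N\ge8$, the last term of (14) is then at most $5\gamma^2N\|r\|_1^2$.

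Take $T=\lceil160N^2/\log(1+h/4)\rceil$ and $\gamma=4/T$. The mean residual $\bar r_t=(I-\gamma K)^{t-1}r_1$ satisfies $\|\bar r_{T+1}\|^2\le e^{-4}\|b\|^2$. Since $K-I$ has norm at most $1/2$ as an operator on $\ell_1$, we also have $\|\bar r_t\|_1\le\|b\|_1$.

The variance $v_t=\mathbb E\|r_t-\bar r_t\|^2$ thus obeys

$$
v_{t+1}\le v_t+10\gamma^2N\big(\|b\|_1^2+Nv_t\big),\qquad v_1=0.
$$

Solving this recursion gives

$$v_{T+1}\le\frac{\|b\|^2}{h}\big(e^{160N^2/T}-1\big)\le\frac{\|b\|^2}{4}.$$

As $e^{-4}+1/4<1/2$, the expected loss is halved with $O(N^2/\log2h)$ queries.

**Uniform sampling.** Here $\mathbb E_t\|\hat r\|^2=N\|r\|^2$. By (14), each step multiplies the expected loss by at least

$$1-3\gamma+\gamma^2N^2/4\ge1-9/N^2$$

and by at most $1-\gamma+3\gamma^2N^2$. The latter equals $1-1/(12N^2)$ at $\gamma=1/(6N^2)$. Halving therefore takes $\Theta(N^2)$ queries. ∎

## C Proofs for the examples

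**Proof of Corollary 1.** We have $\mathbb P(\mathcal E)\to1$, and the loss is nonnegative. Theorem 2(c) gives $\mathcal L(x)\ge(1-(1+\rho)Q/N^2)\mathcal L(0)$ with probability at least $1-\rho$. Taking $\rho=0.1$ and $Q$ a small multiple of $N^2$ proves the first row. The next two rows follow from Theorem 3 with $h=N/k$.

For the last row, let $Q=\lfloor sNk\rfloor$ with $s>0$ fixed. For every fixed $\rho$, the budget condition of Theorem 2 eventually holds. By (4), the optimal value of $\mathbb E[\mathcal L(x)\mid\mathcal E]/\mathcal L(0)$ lies between

$$
\frac{1-\rho-o(1)}{1+(1+\rho)s}\qquad\text{and}\qquad\frac{1+o(1)}{1+(1-\rho)s}.
$$

Letting $\rho\to0$ shows that it converges to $1/(1+s)$, which crosses $1/2$ at $s=1$. ∎

**Proof of Corollary 2.** Let $t=\sqrt{\log(N/k)}$. Take $Z$ from Theorem 1 and put $\Psi=\sum_i\psi(U_i-Z_i)$. Choose a universal $t_0\ge2$ such that $e^{t^2}\mathbb P(Z_1\le-t)\ge4t$ for all $t\ge t_0$. Note also that $\mathbb P(Z_1\le-1/2)>0.308$.

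For $k\ge C$, Chebyshev's inequality shows that, with probability at least $0.9$, both of the following hold:

1. At least $0.3k$ initially wrong examples have $Z_i\le-1/2$.
2. If $t\ge t_0$, at least $kt$ initially correct examples have $Z_i\le-t$.

Suppose that the algorithm also succeeds, so that $\tau>0$. At least $k/20$ examples in the first group are then correct. Each has $U_i-Z_i>1/2+1/\tau$, so

$$\Psi\ge\frac k{40}\Big(\frac12+\frac1\tau\Big).$$

This is at least $ckt$ if $t<t_0$ or $1/\tau\ge t-1$. In the remaining case, at least $kt/2$ examples in the second group are correct. Each has $U_i-Z_i>t-1/\tau>1$, so again $\Psi\ge ckt$.

Thus $\Psi\ge ckt$ with probability at least $0.4$. Theorem 1 gives $Q\ge c'k^2t^2$.

For the upper bound, run Steps 4 and 5 of Algorithm 1 on the initially wrong examples, with $\delta_i=2$ and disjoint blocks of size $m=\lceil C'k\log(N/k)\rceil$. Consider the limit $\mu\to0$. For large $C'$, Chebyshev's inequality and a union bound show that, with probability at least $0.99$, all $k$ averages $m^{-1}\sum_{j\in E_i}a_{ij}^2$ lie in $[3/4,2]$.

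On this event, conditional on the queried entries, every margin is Gaussian with mean at least $1/2$ and variance at most $8k/m$. Each example is therefore wrong with probability at most $e^{-m/(64k)}\le k/(100N)$. By Markov's inequality, at most $k/4$ errors remain with overall probability at least $0.95$. Strictly positive margins persist as $\mu\to0$, so a sufficiently small positive radius succeeds with probability at least $1/2$. ∎
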